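\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\avg}{avg}
\title{A short proof of the competitive ratio of the dynamic dominant
resource fairness mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\noindent \textbf{Abstract.} The dynamic {\it dominant resource
fairness} (DRF) mechanism divides $m$ divisible resources among agents
who have positive demands, arrive one at a time and never leave. Li,
Liu, Zhang and Zhang stated that its competitive ratio, taken over all
numbers of agents, is $1/m$ for both the sum and the minimum of the
dominant shares. In this note, we give a self-contained proof that
handles both objectives with one inequality and one family of
instances, and computes neither the allocation of the mechanism nor an
offline optimum. The proof also shows that, in this model, no
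dynamically Pareto optimal mechanism has a ratio above $1/m$ for the
minimum, where the earlier argument gave $(m+1)/(m^2+1)$. Moreover, we
replace their bisection algorithm by an explicit formula, which takes
$O(mk)$ arithmetic operations at step $k$.

\vspace{2mm}\noindent {\it Keywords:} Multi-resource allocation;
Dynamic dominant resource fairness; Competitive ratio.

\section{Introduction}
The users of a cloud computing system compete for several resources at
once, and they need these resources in different proportions. For this
setting, Ghodsi et al.\ \cite{Ghodsi11} introduced {\it dominant
resource fairness} (DRF). It measures each user by the largest fraction
of any resource that the user holds, called the dominant share, and
makes the smallest dominant share as large as possible.

The efficiency of DRF has been studied closely. Parkes, Procaccia and
Shah \cite{Parkes15} showed that, with $m$ resources, no mechanism
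satisfying sharing incentives guarantees more than a $1/m$ fraction of
the optimal sum of dominant shares. Bei, Li and Luo \cite{Bei22} noted
that every such mechanism does guarantee this fraction, and proposed to
compare mechanisms with the best fair allocation instead. Recently, Lou
and Luo \cite{Lou26} sharpened the bounds for that benchmark.

In these works all agents are present from the start. Kash, Procaccia
and Shah \cite{Kash14} let the agents arrive over time and defined the
dynamic DRF mechanism. Li, Liu, Zhang and Zhang \cite{Li15} gave it a
linear-time bisection algorithm and stated that its competitive ratio
is $1/m$ for the sum and for the minimum of the dominant
shares.\footnote{A later paper by the same authors \cite{Li17} returns
to these questions. We have not been able to consult it, and our
comparisons are with \cite{Li15}.} They treat the two objectives
separately. For the sum, they group the agents by dominant resource,
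and then work out the online and offline allocations on one instance.
For the minimum, they use the formula for the static DRF solution, a
monotonicity lemma from \cite{Kash14}, the pigeonhole principle and a
second instance. For $m>2$, this second argument places the ratio
between $1/m$ and $(m+1)/(m^2+1)\leq 1/(m-1)$, without determining it.

In this note, we prove all three theorems of \cite{Li15}, in the same
model and without using any outside result. Three observations shorten
the argument. First, a minimum never exceeds an average, so the
counting bound of \cite{Li15} for the sum also settles the minimum.
Second, their instance for the minimum, once its length is made a
parameter and its last agent may be repeated, is tight for both
objectives. One offline allocation serves in both cases, and the
mechanism enters only through two of its axioms. This also closes the
gap above. Third, the index that their algorithm searches for need not
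be found, since one can take a minimum over all indices.

Section 2 recalls the mechanism and verifies the two axioms. Section 3
determines the competitive ratios. Section 4 derives the formula and
the algorithm, and Section 5 closes with two questions.

\section{Dynamic Dominant Resource Fairness}
We use the model of \cite{Kash14}, as formulated in \cite{Li15}. There
are $n$ agents and $m\geq 1$ divisible resources. Agent $i$ has a {\it
normalized demand vector} $\mathbf{d}_i=(d_{i1},\ldots,d_{im})$ with
positive entries and $\max_r d_{ir}=1$. A resource attaining this
maximum is {\it dominant} for $i$. An agent $i$ with {\it dominant
share} $y_i$ holds the amount $d_{ir}y_i$ of each resource $r$. We
measure all amounts in units of $1/n$ of the total supply, which
changes no ratio.

Agent $k$ arrives at {\it step} $k$ and stays, and by then $k$ units of
each resource are available. Thus a nonnegative vector
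$y=(y_1,\ldots,y_k)$ is {\it feasible at step $k$} if
\begin{equation}\label{cap}
\sum_{i=1}^k d_{ir}y_i\leq k \quad\text{for every resource } r.
\end{equation}
At step $k$, a {\it mechanism} knows $n$ and
$\mathbf{d}_1,\ldots,\mathbf{d}_k$, and chooses a feasible vector
$x^k$. Its choices are {\it irrevocable}: $x^k_i\geq x^{k-1}_i$ for all
$i\leq k$, where $x^{k-1}_k=0$ by convention. The mechanism satisfies
\begin{itemize}
\item {\it sharing incentives} (SI) if $x^k_i\geq 1$ for all
$i\leq k\leq n$;
\item {\it dynamic Pareto optimality} (DPO) if, at every step $k$, the
vector $x^k$ uses all $k$ units of some resource.
\end{itemize}
The {\it dynamic DRF mechanism} takes an optimal solution $(M^k,x^k)$
of the linear program
\begin{equation}\label{lp}
\left\{\begin{aligned}
&\text{Maximize } M\\
&y_i\geq M \text{ and } y_i\geq x^{k-1}_i, \text{ for all } i\leq k;\\
&y \text{ satisfies (\ref{cap})}.
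\end{aligned}\right.
\end{equation}
The following properties are due to \cite{Kash14}. We include a proof.

\begin{lemma}\label{axioms}
The dynamic DRF mechanism satisfies SI and DPO.
\end{lemma}
\begin{proof}
By induction, the agents $i<k$ have $x^{k-1}_i\geq 1$. Keeping their
shares and giving agent $k$ the share $1$ uses at most $(k-1)+1$ units
of each resource. Hence $M^k\geq 1$, which gives SI. Every optimal
solution of (\ref{lp}) uses up some resource, since otherwise we could
multiply it by a factor slightly larger than $1$. This gives DPO.
\end{proof}

\section{Competitive ratios analysis}
The {\it maxsum} objective is the sum of the dominant shares, and the
{\it maxmin} objective is their minimum. In a ratio, the sum may be
replaced by the average $\avg y=\frac1k\sum_{i=1}^k y_i$. The
competitive ratios of a mechanism for these objectives are therefore
\[
CR_1=\inf\frac{\avg x^k}{\max_y \avg y},\qquad
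CR_2=\inf\frac{\min_i x^k_i}{\max_y\min_i y_i},
\]
where $y$ ranges over the vectors feasible at step $k$. With $m$ fixed,
each infimum is over all $n$, all demand vectors and all steps
$k\leq n$. Both objectives are handled by the following inequality and
instance.

\vspace{2mm}\noindent{\bf The inequality.} Let $y$ be feasible at step
$k$. Since $\sum_r d_{ir}\geq 1$, adding the $m$ constraints
(\ref{cap}) gives $\sum_i y_i\leq mk$. So, for a mechanism satisfying
SI,
\begin{equation}\label{chain}
\min_i y_i\;\leq\;\avg y\;\leq\; m\;\leq\; m\min_i x^k_i\;\leq\;
m\avg x^k.
\end{equation}
Hence SI implies both $CR_1\geq 1/m$ and $CR_2\geq 1/m$.

\vspace{2mm}\noindent{\bf The instance.} Fix an integer $t\geq 1$, put
$a=mt$, and let $n>a$. The first $a$ agents are {\it specialists}: for
each resource, $t$ of them demand $1$ of that resource and $1/t$ of
every other. The remaining $n-a$ agents are {\it generalists}, with
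demand $(1,\ldots,1)$.

The demands of the first $a+1$ agents for any one resource add up to
$t+(m-1)+1=t+m$. So it is feasible at step $n$ to give each of them the
share $n/(t+m)$, and the other agents nothing. Call this vector $y^*$.
Then
\begin{equation}\label{offline}
\avg y^*=\lambda_t,\qquad\text{where }
\lambda_t=\frac{mt+1}{t+m}\longrightarrow m \text{ as } t\to\infty.
\end{equation}

\subsection{The maxsum objective}
\begin{theorem}\label{sum}
Every mechanism satisfying SI, and in particular the dynamic DRF
mechanism, has $CR_1=1/m$.
\end{theorem}
\begin{proof}
The lower bound is (\ref{chain}). In the instance, SI gives the
generalists at least $n-a$ units of every resource at step $n$, so each
of the $a$ specialists has share at most $a$. The shares of the
generalists add up to at most $n$ by (\ref{cap}). Thus
$\avg x^n\leq 1+a^2/n$. Comparing with $y^*$ and letting $n\to\infty$
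gives $CR_1\leq 1/\lambda_t$. Now let $t\to\infty$.
\end{proof}

\subsection{The maxmin objective}
\begin{theorem}\label{min}
Every mechanism satisfying DPO has $CR_2\leq 1/m$. If it also satisfies
SI, as the dynamic DRF mechanism does, then $CR_2=1/m$.
\end{theorem}
\begin{proof}
The lower bound is (\ref{chain}). In the instance, take $n=a+1$, so
that every entry of $y^*$ equals $\lambda_t$. By DPO at step $a$, the
specialists irrevocably hold $a$ units of some resource. At most one
unit of it remains for the generalist, so $x^n_n\leq 1$. Thus
$CR_2\leq 1/\lambda_t$. Now let $t\to\infty$.
\end{proof}

For $m\geq 2$, Theorem \ref{min} contains the bound $1/(m-1)$ of
\cite{Li15} for mechanisms satisfying DPO. Their instance is the case
$t=m$, $n=a+1$, with a vanishing $\epsilon$ in place of $1/t$, and the
use of DPO above is theirs. Theorem \ref{sum} is the dynamic form of
the static result for SI mechanisms in \cite{Parkes15,Bei22}.

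\section{A linear-time algorithm}
It remains to solve (\ref{lp}), which is not needed for the theorems
above. The next lemma is again due to \cite{Kash14}.

\begin{lemma}\label{shape}
At every step $k$ of the dynamic DRF mechanism,
$x^k_i=\max\{M^k,x^{k-1}_i\}$ for all $i\leq k$, and
$x^k_1\geq\cdots\geq x^k_k$.
\end{lemma}
\begin{proof}
Put $z_i=\max\{M^k,x^{k-1}_i\}\leq x^k_i$. Then $(M^k,z)$ is also
optimal for (\ref{lp}), so $z$ uses up some resource, by the proof of
Lemma \ref{axioms}. All demands are positive, so $x^k=z$. The order
follows by induction, since appending a zero and taking the maximum
with $M^k$ both keep a nonnegative sequence nonincreasing.
\end{proof}

\begin{theorem}\label{alg}
At every step $k$ of the dynamic DRF mechanism,
\begin{equation}\label{formula}
M^k=\min_{1\leq r\leq m}\ \min_{1\leq j\leq k}\
\frac{k-\sum_{i<j}d_{ir}x^{k-1}_i}{\sum_{i=j}^k d_{ir}}.
\end{equation}
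Hence $x^k$ can be computed from $x^{k-1}$ with $O(mk)$ arithmetic
operations, which is $O(k)$ for fixed $m$.
\end{theorem}
\begin{proof}
For every $M\geq 0$ and every resource $r$,
\[
\sum_{i=1}^k d_{ir}\max\{M,x^{k-1}_i\}
=\max_{1\leq j\leq k}\Big(\sum_{i<j}d_{ir}x^{k-1}_i
+M\sum_{i=j}^k d_{ir}\Big).
\]
Indeed, each expression on the right is at most the left side, term by
term. By the order in Lemma \ref{shape}, equality holds for the first
$j$ with $x^{k-1}_j\leq M$, which exists because $x^{k-1}_k=0$. By
(\ref{lp}), $M^k$ is the largest $M$ for which the left side is at most
$k$ for every $r$. Solving the resulting $mk$ linear inequalities for
$M$ gives (\ref{formula}). Running sums evaluate (\ref{formula}) in
$O(mk)$ operations, and Lemma \ref{shape} then gives $x^k$.
\end{proof}

The fractions in (\ref{formula}) appear in \cite{Li15}, where the right
index $j$ is located by bisection. Computing a threshold from the
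prefix sums of a sorted vector is a standard device in projection onto
the simplex; see, for example, \cite{Wang13}. The Appendix gives the
pseudocode.

\section{Conclusion and Future Work}
In the model of Section 2, SI and DPO alone force the competitive ratio
$1/m$ for both objectives. In particular, for the maxmin objective,
dynamic DRF has the best competitive ratio of any mechanism satisfying
DPO. Its allocation at each step is given by an explicit formula.

Our upper bounds let the number of agents grow, and we have not
determined the exact ratios for a fixed $n$. Nor have we addressed the
question in \cite{Li15} about the competitive ratios of the cautious LP
mechanism of \cite{Kash14}, which need not satisfy DPO.

\section*{Appendix}
\begin{center}
\begin{tabular}{l}
\hline
{\sc Step $k$ of dynamic DRF}\\
\hline
{\bf Data}: $\mathbf{d}_1,\ldots,\mathbf{d}_k$ and the shares
$x_1,\ldots,x_{k-1}$ from step $k-1$\\
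{\bf Result}: the shares $x_1,\ldots,x_k$ at step $k$, in units of
$1/n$\\
1: $x_k\leftarrow 0$, $M\leftarrow\infty$;\\
2: {\bf for} $r=1,\ldots,m$ {\bf do}\\
3: \hspace{5mm} $\alpha\leftarrow 0$,
$\beta\leftarrow\sum_{i=1}^k d_{ir}$;\\
4: \hspace{5mm} {\bf for} $j=1,\ldots,k$ {\bf do}\\
5: \hspace{10mm} $M\leftarrow\min\{M,(k-\alpha)/\beta\}$;\\
6: \hspace{10mm} $\alpha\leftarrow\alpha+d_{jr}x_j$,
$\beta\leftarrow\beta-d_{jr}$;\\
7: $x_i\leftarrow\max\{M,x_i\}$ for all $i\leq k$.\\
\hline
\end{tabular}
\end{center}

\end{document}
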